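\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Inference of a Weak Hopfield Pattern in Unknown Random Fields:\\
When Learning is Retarded, and When it is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inference of one weak, attractive, binary pattern from $B$ equilibrium configurations of a Hopfield model with $N$ spins. The local fields are unknown. They are drawn independently of each other and of the pattern from a known distribution $\rho$, which has bounded support and is not concentrated at zero. Principal Component Analysis of the correlation matrix requires $B/N$ to exceed a critical ratio $\alpha_c$. We prove that $\alpha_c$ is never the true threshold in this setting. If $\rho$ has dimension one in the mean-square sense, as happens when it has a density, the threshold is an explicit ratio $\alpha_*<\alpha_c$, below which every procedure fails. If the dimension stays below one, as happens when $\rho$ has an atom, learning is not retarded at all. The magnetizations then give a finite overlap with the pattern at every positive ratio, and the number of configurations needed to detect the pattern is of order $\sqrt N$. We also calculate the posterior entropy for every such $\rho$, and show that it is not self-averaging in a uniform field.
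\end{abstract}

\maketitle

\section{Introduction}

The components of a biological system are rarely unbiased. Neurons have their own firing rates, and the sites of a protein their own degrees of conservation. In an Ising description those biases are local fields. They are usually treated as a nuisance: one fits them to the mean activities, and searches for the interactions in the correlations alone. When data are scarce it matters whether this division wastes information.

Cocco, Monasson and Sessak \cite{cms} related inference with the Hopfield model to Principal Component Analysis (PCA), and asked how many configurations $B$ are needed to learn a weak pattern on $N$ spins. For vanishing fields their replica calculation shows that nothing is learned about the direction of the pattern until $\alpha=B/N$ reaches a critical value. This is the retarded learning of \cite{retard}, and the eigenvalue transition of \cite{bbp}. For unknown fields they argued that the magnetizations do not determine the pattern, and obtained the critical ratio $\alpha_c$ from the top eigenvalue of the correlation matrix. They also expected the posterior entropy to be self-averaging.

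Much has since been established at zero field \cite{brs,acmt} and for Gaussian rank-one problems \cite{miolane}, including problems with inhomogeneous noise \cite{br,gkkz}. It is also known that retardation requires the examples to have no mean along the hidden direction \cite{rvdb}. These works do not treat $N$ unknown fields shared by all the samples, which can both create such a mean and conceal it.

Here we determine how far the threshold of \cite{cms} can be lowered, for one weak binary pattern and independent random fields of known distribution. The mechanism is the following. The fields have an accidental overlap of order $N^{-1/2}$ with the pattern, a fluctuation familiar from the random-field Curie--Weiss model \cite{amp}. The couplings feed it back, and displace the effective field on each spin by an amount of order $N^{-1/2}$, in the direction of the pattern. This is also the accuracy with which $B\propto N$ configurations measure a field. The displacement is therefore visible exactly when the distribution of the fields has structure on the scale $N^{-1/2}$. The relevant measure of structure turns out to be the mean-square (MMSE) dimension of Wu and Verd\'u \cite{wv}.

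Section \ref{main} defines the problem and states three theorems, which Section \ref{examples} applies to four families of fields. The remaining sections contain the proofs. The entropy is calculated in Section \ref{entropy}, by reduction to a Gaussian problem solved by Behne and Reeves \cite{br}. The upper and lower bounds on the number of configurations are derived in Section \ref{size}. Open questions are listed in Section \ref{conc}.

\section{Definitions and main results}\label{main}

\subsection{Hopfield model with unknown fields}

Fix $0<\beta<1$ and a probability distribution $\rho$ with bounded support. The fields $h_i$ are drawn from $\rho$ and the signs $\tau_i=\pm1$ are uniform, all independently. The pattern is $\xi_i=\sqrt\beta\,\tau_i$. The data $\Sigma$ consist of $B$ independent configurations of spins $\sigma_i=\pm1$, drawn from
\begin{equation}\label{model}
P[\sigma|\tau,h]\propto\exp\bigg[\sum_i h_i\sigma_i+\frac{\beta}{2N}\Big(\sum_i\tau_i\sigma_i\Big)^2\bigg].
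\end{equation}
The observer knows $\beta$ and $\rho$, but neither $h$ nor $\tau$. We write $m_i=\frac1B\sum_b\sigma_i^b$. Except when discussing detection we take $B=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed. Let
\begin{equation}
D(h)=1-\tanh^2h,\qquad D_k=\int D^k\,d\rho,\qquad L=\frac1{1-\beta D_1},\qquad\theta=\beta L,
\end{equation}
so that $L=1+\theta D_1$. The quantity $L$ is the top eigenvalue of the correlation matrix at perfect sampling \cite{cms}. The PCA threshold of \cite{cms}, and the ratio which will replace it, are
\begin{equation}
\alpha_c=\frac1{(L-1)^2},\qquad\alpha_*=\frac1{\theta^2D_2}=\frac{D_1^2}{D_2}\,\alpha_c .
\end{equation}
The second expression is the one suggested by Gaussian problems with inhomogeneous noise \cite{br,gkkz}. The accidental overlap between the fields and the pattern is
\begin{equation}
a_N=\frac1{\sqrt N}\sum_i\tau_i\tanh h_i .
\end{equation}
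It converges in law to a centered Gaussian variable $a$ of variance $1-D_1$.

Throughout, $H$, $I$ and $\KL$ denote entropy, mutual information and relative entropy. The letters $Z,Z',\ldots$ denote independent standard Gaussian variables or arrays. Constants may depend on $\alpha,\beta,\rho$.

\subsection{Entropy of the posterior distribution}

The entropy is expressed through a problem with a single sign $\tau$ and a single field $h$ drawn from $\rho$. For given numbers $a$ and $\gamma\ge0$ one observes
\begin{equation}\label{site}
Y=h+\frac{\theta a\,\tau}{\sqrt N}+\frac{Z}{\sqrt{B\,D(h)}},\qquad V=\sqrt{\gamma D(h)}\;\tau+Z' .
\end{equation}
Here $Y$ stands for $\tanh^{-1}m_i$, and $V$ for the correlations with the other spins. Let $s_N(a,\gamma)=H(\tau|Y,V)$ and
\begin{equation}\label{formula}
S_N(a)=\max_{1\le\lambda\le L}\Big\{s_N\big(a,\alpha\beta(L-\lambda)\big)-\frac\alpha2\big(\lambda-1-\log\lambda\big)\Big\}.
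\end{equation}

\begin{theorem}\label{t1}
For $0<\beta<1$ and any $\rho$ with bounded support,
\begin{equation}
\frac1N\,H(\tau|\Sigma)=\E\,S_N(a)+o(1).
\end{equation}
More generally, let $A$ be a fixed interval with $P(a\in A)>0$. When the joint law of $(\tau,\Sigma)$ is conditioned on $a_N\in A$, the same identity holds with $\E[S_N(a)|a\in A]$ on the right.
\end{theorem}

For $\rho=\delta_0$ the substitution $\lambda=1/(1-\beta+\beta r)$ turns (\ref{formula}) into the replica symmetric entropy of \cite{cms}, as the Gaussian result \cite{miolane} leads one to expect. The choice $\lambda=1$ shows that the maximum is positive at every $\alpha$.

\subsection{Threshold for learning}

The quality of the best possible inference is measured by
\begin{equation}
R_N=\sup_{\hat\tau}\ \E\,\bigg|\frac1N\sum_i\hat\tau_i\tau_i\bigg| ,
\end{equation}
where $\hat\tau\in[-1,1]^N$ is any function of the data, possibly randomized. The fine structure of $\rho$ is measured by
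\begin{equation}
d(\epsilon)=\frac1{\epsilon^2}\,\E\,\Var(h\,|\,h+\epsilon Z)\in[0,1].
\end{equation}
The limit of $d(\epsilon)$ as $\epsilon\to0$, when it exists, is the MMSE dimension of $\rho$ \cite{wv}.

\begin{theorem}\label{t2}
Let $0<\beta<1$, let $\rho\ne\delta_0$ have bounded support, and let $\alpha>0$. Along any sequence of sizes $N\to\infty$,
\begin{equation}
R_N\to0\quad\hbox{if and only if}\quad\alpha\le\alpha_*\ \hbox{ and }\ d(N^{-1/2})\to1 .
\end{equation}
When $d(N^{-1/2})$ stays away from one, a finite overlap is achieved by an explicit estimator in which $\hat\tau_i$ depends on the data only through $m_i$.
\end{theorem}

An equivalent criterion is convenient. Let $\varphi_\epsilon$ be the centered Gaussian density of variance $\epsilon^2$, and set
\begin{equation}
\rho_\epsilon=\rho*\varphi_\epsilon,\qquad\Omega(\epsilon)=\epsilon\,\|\rho_\epsilon'\|_1 .
\end{equation}
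The variable $\zeta=\E[Z|h+\epsilon Z]$ is the value of $-\epsilon\rho'_\epsilon/\rho_\epsilon$ at $h+\epsilon Z$. Thus $\E|\zeta|=\Omega$, $\E\zeta^2=1-d$ and $\E\zeta^4\le3$, and H\"older's inequality gives
\begin{equation}\label{equiv}
\Omega^2\le1-d\le(3\Omega^2)^{1/3}.
\end{equation}
If $\rho$ has a density then $\Omega\to0$, as one sees by approximating the density in $L^1$ by a smooth one. If $\rho$ has an atom of mass $w$, integration over a window of width $\sqrt\epsilon$ around it gives $\liminf\Omega\ge w\sqrt{2/\pi}$.

If $\rho$ has no atom, $D(h)$ is not constant and $\alpha_*<\alpha_c$. Consequently, \emph{for every $\rho$ allowed in Theorem \ref{t2}, a finite overlap is possible at some ratio below $\alpha_c$.}

\subsection{Detection of the pattern}

We now let $B$ depend arbitrarily on $N$. The task is to decide whether the data come from (\ref{model}), or from independent spins in fields drawn from the same $\rho$.

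\begin{theorem}\label{t3}
Let $0<\beta<1$ and let $\rho$ have bounded support.

(i) If $B/\sqrt N\to0$, the total variation distance between the two laws of the data tends to zero, even if the fields are disclosed.

(ii) If $B/\sqrt N\to\infty$, $\rho\ne\delta_0$ and $\limsup_{\epsilon\to0}d(\epsilon)<1$, a test based on the magnetizations has vanishing error probabilities.
\end{theorem}

\section{Four examples}\label{examples}

Let ${\cal S}(r)=H(\tau|\sqrt r\,\tau+Z)=\E\log2\cosh(r+\sqrt rZ)-r$, a strictly decreasing function.

\subsection{Uniform field}

Take $\rho=\delta_h$ with $h\ne0$, however small. Then $d=0$ and learning starts at $\alpha=0$. The two observations (\ref{site}) merge into one Gaussian observation, so that
\begin{equation}
S_N(a)\to\max_{1\le\lambda\le L}\Big\{{\cal S}\big(\alpha D_1[\theta^2a^2+\beta(L-\lambda)]\big)-\frac\alpha2(\lambda-1-\log\lambda)\Big\}.
\end{equation}
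This limit is strictly decreasing in $|a|$. By Lemma \ref{l1} below and the law of large numbers, $\sum_i(m_i-\tanh h)^2=D_1/\alpha+(\theta D_1a_N)^2+o(1)$ in probability. The event $|a_N|\le1$ can thus be read from the data with vanishing error. By Theorem \ref{t1}, the average posterior entropy of those data sets exceeds the overall average by an amount of order $N$. The entropy per spin is therefore not self-averaging.

\subsection{Fields with a density}

Here $d\to1$ and the threshold is exactly $\alpha_*$. The gain over the PCA threshold can be arbitrarily large. For fields uniform on $[-K,K]$ one has $D_1\sim1/K$ and $D_2\sim2/(3K)$ at large $K$, so that $\alpha_*/\alpha_c\sim3/(2K)$.

\subsection{Singular fields with retarded learning}

A density is not necessary for retardation. Let the binary digits of $h\in[0,1]$ be independent, the $k$-th being equal to one with probability $\frac12+\frac1{4\sqrt k}$. The squared biases are not summable, so $\rho$ is singular by Kakutani's theorem.

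Take $\epsilon\asymp2^{-k}$ and fix $j$. Making the digits of ranks $k-j+1$ to $k+j$ unbiased changes $\rho$ by $o(1)$ in total variation. Doing the same for all later digits moves $h$ by at most $2^{-k-j}$, and changes $\Omega$ by $O(2^{-j})$. The result is a mixture of uniform laws on intervals of length $2^{j-k}$, for which $\Omega=O(2^{-j})$. As $j$ is arbitrary, $\Omega\to0$ and the threshold is $\alpha_*$.

\subsection{Fields without a thermodynamic limit}

Let the digits be alternately unbiased and equal to zero, on blocks of diverging lengths, and take $N=4^k$. If $k$ is in the middle of an unbiased block, the preceding argument gives $d(N^{-1/2})\to1$. If $k$ is in the middle of a block of zeros, $\rho$ consists of clusters much narrower than $N^{-1/2}$ and separated by much more than $N^{-1/2}$. Then $\Omega(N^{-1/2})\to\sqrt{2/\pi}$. At any fixed $0<\alpha\le\alpha_*$, learning is impossible along the first sequence of sizes and possible along the second.

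\section{Calculation of the posterior entropy}\label{entropy}

We use two elementary continuity properties. A change $o(1)$ of a joint law in total variation changes the conditional entropy of $n$ signs by $o(n)$. Two vectors of $N$ signs at mean Hamming distance $\eta N$ have conditional entropies within $N$ times the binary entropy of $\eta$.

\subsection{Auxiliary variable}

The Gaussian linearization of the square in (\ref{model}) shows that a configuration can be generated in two steps. One draws $X$ with density proportional to $e^{-U}$, where
\begin{equation}
U(X)=\frac{X^2}{2\beta}-\sum_i\log\cosh\Big(h_i+\frac{X\tau_i}{\sqrt N}\Big),
\end{equation}
and then draws independent spins in the fields $h_i+X\tau_i/\sqrt N$. Let $X_b$ be the variable attached to the $b$-th configuration.

\begin{lemma}\label{l1}
One can write $X_b=\theta a_N+\sqrt\theta\,y_b+e_b$, where $\E e_b^2=O(1/N)$ and the $y_b$ are independent standard Gaussian variables, independent of $(\tau,h)$. Given $(\tau,h)$, $X_b$ has uniformly sub-Gaussian tails around a point of size $O(|a_N|)$.
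\end{lemma}

\emph{Proof.} We have $1/\beta-1\le U''\le1/\beta$ and $U'(0)=-a_N$, which gives the tail bound. Let $U_0=X^2/(2\theta)-a_NX$. Since $1/\theta=1/\beta-D_1$ and $|U'''|\le N^{-1/2}$,
\[
|U'-U_0'|\le|X|\,\Big|\frac1N\sum_iD(h_i)-D_1\Big|+\frac{X^2}{\sqrt N}.
\]
When $U''\ge c>0$, the transport and logarithmic Sobolev inequalities \cite{ov} bound the quadratic Wasserstein distance between the laws $\propto e^{-U_0}$ and $\propto e^{-U}$ by $1/c$ times the $L^2$ norm of $U'-U_0'$ under the former. The square of this norm has expectation $O(1/N)$. We take the optimal coupling, independently for each $b$. $\square$

\subsection{Reduction to a Gaussian problem}

The next two lemmas are proved in the Appendix. The first is a form of the channel universality of \cite{kxz}. The second follows from a variant of the information--MMSE identity \cite{gsv}. In both, $\tau$, the side information $\cal F$ and the signals have an arbitrary joint law.

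\begin{lemma}\label{l2}
Let $|W_e|\le1$, and let $h^0_e$ be determined by $\cal F$. Let the $\sigma_e$ be conditionally independent spins in the fields $h_e^0+W_e$, and let $G_e=\sqrt{D(h_e^0)}\,W_e+Z_e$. Then $|H(\tau|{\cal F},\sigma)-H(\tau|{\cal F},G)|\le C\sum_e\E|W_e|^3$.
\end{lemma}

\begin{lemma}\label{l3}
For random vectors $v,v'$, with $\|v\|^2=\E|v|^2$,
\[
|H(\tau|{\cal F},v+Z)-H(\tau|{\cal F},v'+Z)|\le2\,\|v-v'\|\,(\|v\|+\|v'\|).
\]
\end{lemma}

We transform the inference problem in four steps, each of which changes the entropy of the pattern by $o(N)$.

\emph{Step 1.} Disclose the rough fields $h_i^0=h_i+N^{-0.4}Z_i^0$, and the value $\tilde a$ of $a_N$ rounded to a multiple of $N^{-0.2}$. As $\E(m_i-\tanh h_i)^2=O(1/N)$ and the fields are bounded, $\E\Var(h_i|\Sigma)=O(1/N)$. Hence
\[
I(\tau;h^0|\Sigma)\le I(h;h^0|\Sigma)\le\tfrac12N^{0.8}\sum_i\E\Var(h_i|\Sigma)=O(N^{0.8}).
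\]
Moreover $H(\tilde a)=O(\log N)$.

\emph{Step 2.} Apply Lemma \ref{l2} to $W_{bi}=h_i-h_i^0+X_b\tau_i/\sqrt N$. Truncation to $[-1,1]$ alters this array with vanishing probability, and $\sum_{b,i}\E|W_{bi}|^3=O(N^{0.8})$. We may therefore replace the spins with $G_{bi}=\sqrt{D(h_i^0)}\,W_{bi}+Z_{bi}$. The signal in $G$ has norm $O(N^{0.6})$.

\emph{Step 3.} Replace $X_b$ with $\theta\tilde a+\sqrt\theta\,(y_b-\bar y)$, where the bar is the average over $b$. By Lemma \ref{l1} the signal changes by $O(N^{0.3})$ in norm. By Lemma \ref{l3} the entropy changes by $O(N^{0.9})$.

\emph{Step 4.} It remains to make $\tilde a$ independent of the pattern and of the fields. Marton's inequality \cite{marton} states that a law on $\{\pm1\}^N$ at relative entropy $K$ from the uniform law can be coupled to it with mean Hamming distance at most $\sqrt{NK/2}$. We apply it to the law of $\tau$ given $(h,\tilde a)$, for which $\E K=I(\tau;\tilde a|h)=O(\log N)$. This yields a uniform $\tau'$, independent of $(h,h^0,\tilde a,y)$, at mean distance $O(\sqrt{N\log N})$ from $\tau$.

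We substitute $\tau'$ for $\tau$, both as the unknown and in the signal. Since $\tilde a$ is sub-Gaussian, the signal again changes by $O(N^{0.3})$, and the entropy by $o(N)$.

If $\rho\ne\delta_0$, we apply the Berry--Esseen theorem at fixed $h$. It gives an error $O(N^{-1/2})$ on each of the $O(N^{0.2}\log N)$ values of $\tilde a$ below $\log N$ in modulus. Also $\frac1N\sum_i\tanh^2h_i\to1-D_1>0$. Up to $o(1)$ in total variation, $\tilde a$ is thus the rounding of a Gaussian variable $a$ independent of $h$. If $\rho=\delta_0$, then $\tilde a=a=0$.

All these errors are bounded by expectations of nonnegative quantities, or by $O(\log N)$. They remain $o(N)$ after conditioning on $\tilde a\in A$, an event which differs from $a_N\in A$ with vanishing probability.

\subsection{Solution of the Gaussian problem}

We may now fix the value of $\tilde a$, and call it $a$. A rotation in the index $b$ separates the average of $G_{bi}$ from its $B-1$ other components. The observations become $h_i^0$ and
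\begin{equation}\label{gauss}
Y_i=h_i+\frac{\theta a\tau_i}{\sqrt N}+\frac{Z_i}{\sqrt{B\Delta_i}},\qquad
G'_{bi}=\sqrt{\frac{\theta\Delta_i}N}\;y'_b\,\tau_i+Z'_{bi}\quad(b<B),
\end{equation}
with $\Delta_i=D(h_i^0)$ and independent standard Gaussian $y'_b$. Given the pairs $(h^0_i,Y_i)$, the signs $\tau_i$ are independent, with means that we call $w_i$. Let ${\cal S}(w,r)=H(\tau|\sqrt r\,\tau+Z)$ for a sign of mean $w$. The following lemma is deduced from \cite{br} in the Appendix.

\begin{lemma}\label{l4}
Let the empirical law of fixed pairs $(\Delta_i,w_i)\in[0,1]\times[-1,1]$ converge to $\nu$, with $\int\Delta\,d\nu=D_1$. If the $\tau_i$ are independent with means $w_i$, then
\begin{equation}\label{l4f}
\frac1NH(\tau|G')\to\max_{1\le\lambda\le L}\Big\{\int{\cal S}\big(w,\alpha\beta(L-\lambda)\Delta\big)\,d\nu-\frac\alpha2(\lambda-1-\log\lambda)\Big\}.
\end{equation}
\end{lemma}

In (\ref{gauss}) the pairs $(\Delta_i,w_i)$ are independent, with a common law $\nu_N$ on a compact set. Passing to subsequences, the entropy per spin is given by (\ref{l4f}) with $\nu=\nu_N$, up to $o(1)$ uniformly for bounded $a$.

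The integral $\int{\cal S}(w,\gamma\Delta)\,d\nu_N$ is the entropy of the single-site problem (\ref{site}), with two modifications. First, $D(h^0)$ replaces $D(h)$, which changes the joint law by $o(1)$ in total variation. Second, $h^0$ is disclosed, which brings an information at most $\frac12N^{0.8}\,\E(Y-h)^2=o(1)$. The integral is therefore $s_N(a,\gamma)+o(1)$, uniformly for bounded $a$ and $\gamma$. Rounding $a$ also changes (\ref{site}) by $o(1)$ in total variation. Averaging over $a$ proves Theorem \ref{t1}.

We will need one extension. Suppose that $\sqrt\kappa\,\tau_i+Z''_i$ is also observed for each $i$, with $\kappa$ fixed. Then Theorem \ref{t1} holds with the same observation added to (\ref{site}). Indeed, it can be included in $\cal F$ in Steps 2 and 3, in the signal in Step 4, and in the definition of $w_i$.

\section{Number of configurations required}\label{size}

We first note that the criterion $\Omega\to0$ is insensitive to a constant factor in the scale. Fix $c,\eta>0$ and put $b=c/\sqrt2$. By Wiener's Tauberian theorem the translates of $\varphi_1$ span a dense subspace of $L^1$. There is thus a finite signed measure $\mu$ with $\|\varphi_b-\mu*\varphi_1\|_1\le\eta$. Then $\varphi'_c=\varphi'_b*\varphi_b$ is within $\eta\|\varphi'_b\|_1$ of $\mu*\varphi_b*\varphi_1'$. Rescaling by $\epsilon$ and convolving with $\rho$ gives
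\begin{equation}\label{scale}
\Omega(c\epsilon)\le c\,\|\mu\|\,\Omega(\epsilon)+2\eta .
\end{equation}
In addition, $\Omega(c\epsilon)$ is continuous in $c$, uniformly in $\epsilon$. By (\ref{equiv}), the condition $d(N^{-1/2})\to1$ is thus equivalent to $\Omega(c/\sqrt B)\to0$, for $B=\lfloor\alpha N\rfloor$ and any $c>0$.

\subsection{Inference and detection from the magnetizations}\label{magn}

Let $\rho\ne\delta_0$ be supported in $[-K,K]$, and let $B\to\infty$ with $B=O(N)$. Put $c_0=2\cosh(K+1)$ and $\epsilon=c_0/\sqrt B$. We equalize the errors on the measured fields by adding noise:
\begin{equation}
\hat h_i=\tanh^{-1}m_i+\Big[\epsilon^2-\frac1{B(1-m_i^2)}\Big]^{1/2}Z_i ,
\end{equation}
with $\hat h_i=0$ if this is undefined. For a function $|f|\le1$, let $F(h)$ be the mean of $f(\hat h)$ when $m$ is the average of $B$ independent spins in the field $h$. Uniformly in $f$ and in $|h|\le K+1$,
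\begin{equation}\label{F}
F=\varphi_\epsilon*f+o(1),\qquad|F^{(k)}|\le C_k\,\epsilon^{-k}.
\end{equation}
The first estimate is the central limit theorem, which holds in total variation once the noise is added. The second follows by differentiating the binomial weights.

Given $(\tau,h,X_1,\ldots,X_B)$ the $\hat h_i$ are independent. Ehm's theorem \cite{ehm} states that a sum of $B$ independent Bernoulli variables with means $p_b$ is within $\sum_b(p_b-\bar p)^2/[B\bar p(1-\bar p)]$ in total variation of the binomial law with the same mean. Here this bound is $O(1/N)$. Moreover $\bar p$ corresponds to the field $h_i+\bar X\tau_i/\sqrt N+O(1/N)$. Therefore
\begin{equation}\label{mean}
\E[f(\hat h_i)|\tau,h,X]=F\Big(h_i+\frac{\bar X\tau_i}{\sqrt N}\Big)+O\Big(\frac{\sqrt B}N\Big).
\end{equation}
In this subsection the orders of magnitude hold in probability, uniformly in $i$. By Lemma \ref{l1}, $\bar X$ converges in law to $\theta a$.

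\emph{Inference.} Take $B=\lfloor\alpha N\rfloor$, $f=-\sign\,\rho'_\epsilon$ and $\hat\tau_i=f(\hat h_i)$. Put $u=\bar X/(\epsilon\sqrt N)$, which converges to a nondegenerate centered Gaussian variable. We have $\epsilon\int(\varphi_\epsilon*f)'\,d\rho=\Omega(\epsilon)$ and $\epsilon^2|(\varphi_\epsilon*f)''|\le\E|Z^2-1|\le1$. Equations (\ref{F}) and (\ref{mean}), Taylor's formula and the law of large numbers give
\begin{equation}\label{overlap}
\bigg|\frac1N\sum_i\hat\tau_i\tau_i-u\,\Omega(\epsilon)\bigg|\le\frac{u^2}2+o(1).
\end{equation}
Suppose $\Omega(\epsilon)\ge\omega>0$. On the event $\omega/2\le|u|\le\omega$, whose probability stays positive, the absolute overlap is at least $\omega^2/4-o(1)$. This proves the last assertion of Theorem \ref{t2}. It also shows that $R_N\to0$ implies $d(N^{-1/2})\to1$.

\emph{Detection.} Under the assumptions of Theorem \ref{t3}(ii) we may discard configurations so that $\sqrt N\ll B\ll N$. Take $f=\sign\,\rho''_\epsilon$ and
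\[
T=\sum_if(\hat h_i)-N\int F\,d\rho .
\]
For independent spins $T$ is centered, with variance at most $N$. For the Hopfield model we expand (\ref{mean}) to second order. The linear term is $O(\sqrt B)$, because the $\tau_i$ are centered and independent of the fields. Hence
\begin{equation}
T=\frac{\bar X^2}2\int F''\,d\rho+O(\sqrt N)+O\big(B^{3/2}N^{-1/2}\big).
\end{equation}
By (\ref{F}), $F-\varphi_\epsilon*f$ is $o(1)$ and has third derivative $O(\epsilon^{-3})$. Its second derivative is thus $o(\epsilon^{-2})$ on $[-K,K]$. With Landau's inequality $\|g'\|_1^2\le4\|g\|_1\|g''\|_1$ we obtain
\[
\epsilon^2\int F''\,d\rho=\epsilon^2\|\rho''_\epsilon\|_1+o(1)\ge\tfrac14\,\Omega(\epsilon)^2+o(1).
\]
The right side stays positive by (\ref{equiv}). So $T\ge(c\bar X^2-o(1))B$ for some $c>0$. Since $a\ne0$ almost surely, comparing $T$ with $(B\sqrt N)^{1/2}$ proves Theorem \ref{t3}(ii).

\subsection{No inference below $\alpha_*$ for fields of dimension one}

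Assume $d(N^{-1/2})\to1$. We show that $Y$ in (\ref{site}) then carries no information on $\tau$. Let $\epsilon=1/(2\sqrt B)$ and $Y^-=h+\theta a\tau/\sqrt N+\epsilon Z$. The laws of $Y^-$ for the two values of $\tau$ differ in total variation by at most $\theta|a|N^{-1/2}\|\rho'_\epsilon\|_1$, which tends to zero.

Adding to $Y^-$ a Gaussian noise of variance $1/(BD(Y^-))-\epsilon^2$ reproduces the law of $(\tau,Y)$ up to $o(1)$, because $D(Y^-)/D(h)\to1$. For the same reason $D(h)$ may be replaced with $D(Y)$ in $V$. With the additional observation $\sqrt\kappa\,\tau+Z''$, the single-site entropy therefore tends to $\int{\cal S}(\kappa+\gamma D)\,d\rho$, uniformly for bounded $\gamma$.

Set $\lambda=L(1-q)$ and $S_0=\log2-\frac\alpha2(L-1-\log L)$. By Theorem \ref{t1} and its extension, the entropy per spin tends to $S(\kappa)=\max_{0\le q\le1-1/L}\Phi(q,\kappa)$, where
\begin{equation}
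\Phi(q,\kappa)=S_0+\int\big[{\cal S}(\kappa+\alpha\theta qD)-\log2\big]d\rho+\frac\alpha2\big[Lq+\log(1-q)\big].
\end{equation}
We have $1+2{\cal S}'(r)=\E\tanh(r+\sqrt rZ)$. This is at most $r$, since $\tanh$ is odd and $1$-Lipschitz, and it is equivalent to $r$ as $r\to0$. Thus ${\cal S}(r)\le\log2-r/2+r^2/4$, with equality up to $o(r^2)$. Using $\theta D_1=L-1$,
\begin{equation}\label{phi}
\Phi(q,\kappa)\le S_0-\frac\kappa2+\frac{\kappa^2}4+\frac{\alpha\theta\kappa q}2+\frac{\alpha q^2}4\Big(\frac\alpha{\alpha_*}-1\Big)-\frac{\alpha q^3}6 .
\end{equation}
At $\kappa=0$ the two sides agree up to $o(q^2)$. We record for later use that
\begin{equation}\label{above}
S(0)>S_0\qquad\hbox{if }\alpha>\alpha_* .
\end{equation}

Now let $\alpha\le\alpha_*$. Then (\ref{phi}) gives $S(0)=S_0$ and $S(\kappa)\le S_0-\kappa/2+C\kappa^{3/2}$ for $\kappa\le1$. In other words,
\begin{equation}\label{lo}
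I(\tau;\sqrt\kappa\,\tau+Z''|\Sigma)\ge N\Big(\frac\kappa2-C\kappa^{3/2}\Big)-o(N).
\end{equation}
On the other hand, let $\hat\tau$ have mean absolute overlap $r$, and let $s=\pm1$ be the sign of $\hat\tau\cdot\tau$. Disclosing $s$ costs at most $\log2$. The information in a Gaussian observation is at most half the mean squared error of any prior guess of its signal. Hence
\begin{equation}\label{up}
I(\tau;\sqrt\kappa\,\tau+Z''|\Sigma)\le\log2+\frac\kappa2\,\E|\tau-rs\hat\tau|^2\le\log2+\frac{\kappa N}2(1-r^2).
\end{equation}
Comparing (\ref{lo}) and (\ref{up}) gives $\limsup R_N^2\le2C\sqrt\kappa$. As $\kappa$ is arbitrary, $R_N\to0$.

\subsection{Inference from the correlations above $\alpha_*$}

To finish the proof of Theorem \ref{t2}, suppose $R_N\to0$. By Section \ref{magn}, $d(N^{-1/2})\to1$, so the entropy per spin tends to $S(0)$. We show that $S(0)\le S_0$, which forces $\alpha\le\alpha_*$ by (\ref{above}).

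Split the data into blocks of $k$ configurations, with $k$ fixed. Consider any block, and draw $\tau'$ from the posterior distribution given the earlier blocks. The information $I(\tau;\hbox{block}\,|\,\hbox{earlier blocks})$ is the relative entropy between the joint law of these blocks with $\tau$ and their joint law with $\tau'$. It can only decrease if we retain just the vector
\begin{equation}\label{proj}
\Big(\frac1{\sqrt N}\sum_iv_i(\sigma_i^b-\bar\sigma_i)\Big)_{b\in\hbox{\scriptsize block}},
\end{equation}
where $\bar\sigma$ is the average over the block, and $v$ is $\tau$ or $\tau'$ respectively.

Let $Q(v)=\frac1N\sum_iD(h_i)\tau_iv_i$. Given $\tau,\tau',h$ and the $X_b$, the variables $N^{-1/2}\sum_iv_i(\sigma_i^b-\tanh h_i)$ are independent and asymptotically Gaussian, with means $X_bQ(v)$ and variance $D_1$. We have $Q(\tau)\to D_1$. Since $(\tau'_i(1-m_i^2))_i$ is an admissible estimator, $\E|Q(\tau')|\le R_N+o(1)\to0$.

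By Lemma \ref{l1}, the vector (\ref{proj}) converges to a centered isotropic Gaussian vector in dimension $k-1$. Its variance is $D_1+\theta D_1^2=LD_1$ for $v=\tau$, and $D_1$ for $v=\tau'$. This holds for any choice of the block as a function of $N$. Relative entropy is lower semicontinuous, so every block contributes at least $\frac{k-1}2(L-1-\log L)-o(1)$. Summing over the blocks and letting $k\to\infty$ gives $S(0)\le S_0$.

\subsection{No detection below $\sqrt N$ configurations}

We prove Theorem \ref{t3}(i) for fixed, disclosed fields. Condition $\tau$ on $|a_N|\le M$, with $M\ge2$, and then each $X_b$ on $|X_b|\le\log N$. By Chebyshev's inequality and Lemma \ref{l1}, this changes the law of the data by at most $M^{-2}+o(1)$. Under the law of independent spins, the second moment of the resulting likelihood ratio is
\begin{equation}\label{second}
\E_{\tau,\tau'}\Big[\E_{X,X'}\prod_i(1+c_ic_i')\Big]^B,\qquad c_i=\frac{\tanh(h_i+X\tau_i/\sqrt N)-\tanh h_i}{\sqrt{D(h_i)}},
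\end{equation}
where primes now denote an independent copy. With $Q=\frac1N\sum_iD(h_i)\tau_i\tau_i'$, the product is at most
\[
\exp\Big[XX'Q+C\,\frac{|X|^3+|X'|^3}{\sqrt N}\Big].
\]
The conditioning on $a_N$ multiplies probabilities by a bounded factor, so $\sqrt NQ$ is uniformly sub-Gaussian.

If $|Q|\le\log^{-2}N$ the exponent is bounded, and the bracket in (\ref{second}) is at most $1+C_M(|Q|+N^{-1/2})$. Since $B=o(\sqrt N)$, this case contributes at most $1+o(1)$. The other case contributes at most $C\exp[CB\log^2N-N/(2\log^4N)]$, which tends to zero. The second moment thus tends to one. Letting $M\to\infty$ ends the proof.

\section{Conclusion}\label{conc}

For one weak binary pattern in bounded, independent random fields, the PCA threshold can be lowered whenever the fields do not vanish identically. When their distribution is featureless on the scale $N^{-1/2}$, the threshold is multiplied by $D_1^2/D_2$, and no procedure does better. Otherwise the threshold disappears, although the pattern has zero mean and is independent of the fields.

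These results use the fact that $\rho$ is known and that the fields are independent of the pattern. They do not apply to arbitrary unknown fields. For distributions of dimension one, our proof that learning is possible above $\alpha_*$ uses a sample from the posterior, and provides no efficient algorithm.

The generalized model of \cite{cms} remains to be treated. Repulsive patterns should displace the magnetizations in the same way, but the auxiliary variable becomes imaginary and our proofs do not apply. With several patterns the magnetizations carry a single random linear combination of them. Whether this removes the retardation for all the patterns, or for one direction only, may depend on the distribution of their components.

\appendix

\section{Proofs of the information lemmas}

\emph{Lemma \ref{l2}.} Consider one observation, and let $P_w$ be its law when $W_e=w$, with $|w|\le1$. For the spin and for the Gaussian variable alike, $dP_w/dP_0=1+w\zeta+O(w^2)$. Here $\zeta$ is centered with variance $D=D(h^0_e)$, and the estimates are uniform in $L^3(P_0)$. A density $1+u$ has relative entropy $\frac12\E u^2+O(\E|u|^3)$. For any law of $W_e$, both observations therefore carry the information
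\[
\E\,\KL(P_{W_e}\|P_0)-\KL(\E P_{W_e}\|P_0)=\tfrac12D\,\Var W_e+O(\E|W_e|^3).
\]
Now replace the spins by Gaussian variables one at a time. Let $\cal G$ consist of $\cal F$ and the current observations other than the $e$-th, which we call $O$. Then
\[
H(\tau|{\cal G},O)=H(\tau|{\cal G})-I(W_e;O|{\cal G})+I(W_e;O|{\cal G},\tau).
\]
The replacement changes the last two terms by $O(\E|W_e|^3)$. $\square$

\emph{Lemma \ref{l3}.} Let $v_t=(1-t)v+tv'$ and $\omega=(v,v')$. Gaussian integration by parts and Bayes' rule give
\[
\frac d{dt}\,I(\omega;v_t+Z|{\cal F})=\E\Big[(v'-v)\cdot\big(v_t-\E[v_t|{\cal F},v_t+Z]\big)\Big],
\]
which is at most $\|v-v'\|\,\|v_t\|$ in modulus. The same holds with $\tau$ added to $\cal F$. The difference between these two informations is $I(\tau;v_t+Z|{\cal F})$. $\square$

\emph{Lemma \ref{l4}.} We use the main theorem of \cite{br}, in the following form. Let $x_0,\ldots,x_n$ be independent vectors of lengths $(p_k+o(1))N$, with $n$ fixed and $p_k>0$. The entries of $x_k$ are independent and identically distributed, with unit second moment and finite fourth moment. One observes the matrices $\sqrt{c_{kl}/N}\,x_kx_l^T+Z_{kl}$, with fixed $c_{kl}\ge0$. For an entry $x$ of $x_k$, let
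\[
\psi_k(r)=\frac r2-I(x;\sqrt r\,x+Z),\qquad\psi_k^*(q)=\sup_{r\ge0}\Big[\frac{rq}2-\psi_k(r)\Big].
\]
Then the mutual information between the vectors and the matrices, divided by $N$, tends to
\begin{equation}\label{BR}
\frac12\sum_{k,l}c_{kl}p_kp_l-\max_{q\in[0,1]^{n+1}}\Big\{\frac12\sum_{k,l}c_{kl}p_kp_lq_kq_l-\sum_kp_k\psi_k^*(q_k)\Big\}.
\end{equation}

Suppose first that the pairs $(\Delta_i,w_i)$ take $n$ values $(\Delta_k,w_k)$, with limiting frequencies $p_k>0$. Let $x_k$ be the signs in the $k$-th group and $x_0=y'$, so that $p_0=\alpha$. Take $c_{0k}=\theta\Delta_k$ for $k\ge1$, and all other $c_{kl}$ equal to zero. For the Gaussian group, $\psi_0^*(q)=-\frac12[q+\log(1-q)]$. Each $\psi_k$ is convex with slope in $[0,\frac12]$, so the maximization over $q_k$, $k\ge1$, gives $p_k\psi_k(\alpha\theta q_0\Delta_k)$.

We now use $H(\tau|G')=H(\tau)-I(\tau,y';G')+I(y';G'|\tau)$, in which the last term is $\frac12\alpha N\log L+o(N)$. With $\lambda=L(1-q_0)$ this gives (\ref{l4f}), maximized over $0<\lambda\le L$. Both terms of (\ref{l4f}) are nondecreasing in $\lambda$ below one, so the range can be reduced to $[1,L]$.

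In general, we approximate the pairs by pairs taking finitely many values, with mean error at most $\eta$, and couple the signs accordingly. The mean Hamming distance and the squared change of the signal are $O(\eta N)$, while the squared signal is $O(N)$. By Lemma \ref{l3}, the entropy per spin changes by an amount which vanishes with $\eta$, uniformly in $N$. The right side of (\ref{l4f}) is continuous in $\nu$, and the result follows. $\square$

\end{document}
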